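# A Corrected Consistency Theorem for a Local Polynomial Jump Detector, With an Elementary Proof

Claude

*Autonomous unpublished manuscript*

Qiu and Yandell (1998) stated that their least squares jump detector recovers the number and positions of the jumps of a regression function almost surely, at the rate $o(n^{-1}\log n)$. We show that this statement is false, even for normal errors. We then give a short, self-contained proof of a corrected theorem for the same algorithm. It covers an equally spaced design, a continuous function plus finitely many jumps, and iid errors with finite variance. The threshold must dominate both the largest local sum of errors and the local nonlinearity of the continuous part. When that part is Lipschitz and the errors have an exponential moment, suitable tuning gives the stated rate in probability, and any slower rate almost surely. For normal errors, no estimator attains the stated rate almost surely at every jump position.

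KEY WORDS: Almost sure convergence; Change point; Counterexample; Least squares slope; Modification procedure; Threshold value.

## 1. INTRODUCTION

A climate record may shift when an instrument is replaced, and an industrial measurement may shift when a part fails. A method for finding such shifts should report each one once, near its true position, and should report nothing else. We study this requirement in the model

$$Y_i=f(t_i)+\varepsilon_i,\qquad t_i=i/n,\quad i=1,\ldots,n, \tag{1.1}$$

with

$$f(t)=g(t)+\sum_{j=1}^{p}c_jI_{[s_j,1]}(t). \tag{1.2}$$

Here $g$ is continuous on $[0,1]$, the positions $0<s_1<\cdots<s_p<1$ are fixed, and the magnitudes $c_j$ are fixed and nonzero. The errors $\varepsilon_1,\varepsilon_2,\ldots$ form one iid sequence with mean 0 and variance $\sigma^2\in(0,\infty)$.

Qiu and Yandell (1998), henceforth QY, detected the jumps by comparing least squares (LS) slopes in overlapping windows of $k$ observations. Their threshold involves the upper $\alpha_n/2$ normal quantile, which we write as $Z$. Their main result (their Theorem 2.1) assumes that $g$ has a continuous derivative away from the jumps and one-sided derivatives at them, that $k\to\infty$ and $k/n\to0$, and that

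$$\text{(a) } \alpha_n\to0,\qquad \text{(b) } Z/\sqrt{\log\log k}\to\infty,\qquad \text{(c) } Z/\sqrt k\to0. \tag{1.3}$$

It asserts that the number and positions of the detected jumps converge almost surely (a.s.) to the true ones, at the rate $o(n^{-1}\log n)$. We call this the QY statement.

*Example 1.1: False Jumps Under Normal Noise.* Let $f(t)=t^2+I_{[1/4,1]}(t)$, let the errors be standard normal, and let $\sigma$ be known. Take $k\sim\log n$, the width chosen at the end of QY's proof. For every $\alpha_n$ satisfying (1.3), the algorithm a.s. flags a point of $[3/4,1]$ for all large $n$, and its output does not converge to the truth. This is a special case of Theorem 3.1.

Müller (1992) and Wu and Chu (1993) located jumps with differences of one-sided kernel estimators. Niu and Zhang (2012) and Hao, Niu, and Zhang (2013) analyzed a local detector for step functions by bounding the noise in all windows at once and then arguing deterministically. We borrow that plan. Eichinger and Kirch (2018) studied moving sum detectors, and Kim, Oh, and Cho (2022) proved consistency in probability for a detector based on local LS lines. For step functions with sub-Gaussian errors, Boysen, Kempe, Liebscher, Munk, and Wittich (2009) obtained the a.s. rate $O(n^{-1}\log n)$ by penalized LS. These results concern estimators other than that of QY.

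Because the QY statement is false, it cannot be proved at its printed strength. In this article we keep the algorithm, strengthen condition (b), and prove a.s. convergence of the number and positions of the detected jumps. The proof rests on one observation: the response of an LS slope to a step is exactly a symmetric parabola. The first and last points flagged near a jump are therefore almost mirror images, and the algorithm reports their midpoint.

Section 2 describes the algorithm and states the corrected theorem. Section 3 shows why the hypotheses and the rate had to change. Section 4 compares our proof with earlier ones, and Section 5 contains some remarks. The proof of the corrected theorem occupies Appendixes A and B. The negative results are proved in Appendix C.

## 2. CONSISTENCY OF THE JUMP DETECTOR

Write $k=2l+1$, and put

$$T_i=\sum_{r=-l}^{l}rY_{i+r},\qquad v^2=\frac{(k^2-1)(5k-3)}{24}.$$

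The LS slope in the window centered at $t_i$ is $12nT_i/\{k(k^2-1)\}$. After this common factor is canceled from QY's criterion and threshold, their method reads as follows.

**The Jump-Detection Algorithm**

1. For $k\le i\le n-k+1$, compute $D_i=\min\{|T_i-T_{i-l}|,\ |T_i-T_{i+l}|\}$.
2. Flag $i$ if $D_i>U:=\hat\sigma Zv$, where $\hat\sigma$ estimates $\sigma$.
3. Cut the ordered list of flagged indices wherever two neighbors differ by more than $k$. Call the pieces *tie sets*.
4. For each tie set, report the midpoint of its first and last design points. Denote the results by $b_1<\cdots<b_q$.

Steps 3 and 4 are the modification procedure of Qiu (1994). QY's wording treats a gap of exactly $k$ differently, but this affects none of our results.

Two quantities measure what can be mistaken for a jump. The first is the local nonlinearity of $g$,

$$\rho_n=\sup_{J}\ \inf_{P}\ \sup_{t\in J}|g(t)-P(t)|,$$

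where $J$ ranges over the subintervals of $[0,1]$ of length $3l/n$ and $P$ over polynomials of degree at most 1. If $k/n\to0$, then $\rho_n\to0$ by uniform continuity. If $g$ is Lipschitz, then $\rho_n=O(k/n)$.

The second is the noise level $\nu_n$, which may be chosen under either of the following assumptions.

*AS1.* Nothing beyond finite variance is assumed of the errors, and $\nu_n=\sqrt{n\log\log n}$.

*AS2.* $Ee^{\lambda|\varepsilon_1|}<\infty$ for some $\lambda>0$, and $\nu_n=\sqrt{k\log n}$.

**Theorem 2.1.** In Model (1.1)–(1.2), assume AS1 or AS2. Let $k\to\infty$ and $k/n\to0$, and let $0<\liminf\hat\sigma\le\limsup\hat\sigma<\infty$ a.s. Suppose that

$$\frac{Z}{\sqrt k}\to0\qquad\text{and}\qquad\frac{\nu_n+k\rho_n}{Z\sqrt k}\to0. \tag{2.1}$$

Then

1. a.s., $q=p$ for all large $n$;
2. a.s., $|b_j-s_j|=O\{(\nu_n+k\rho_n)/n\}=o(k/n)$ for $j=1,\ldots,p$;
3. $|b_j-s_j|=O_P\{(\sqrt k+k\rho_n)/n\}$ for $j=1,\ldots,p$.

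(The proof is in Appendix B.)

*Remark 2.1.* The first half of (2.1) is QY's condition (c), and the second half implies (a) and (b). Under AS2, with $g$ Lipschitz and $k\le n^{2/3}$, we have $k\rho_n=O(\sqrt k)$. Then (2.1) is just (1.3) with $\log\log k$ replaced by $\log n$.

*Remark 2.2.* A valid threshold exists whenever $\nu_n=o(k)$ and $k=o(n)$. One choice is $Z=\sqrt k\,(\nu_n/k+\rho_n)^{1/2}$. Thus finite variance suffices for windows much wider than $\sqrt{n\log\log n}$, and $g$ need not be differentiable.

**Corollary 2.1.** Assume AS2, let $g$ be Lipschitz, and let $\hat\sigma$ be as in Theorem 2.1. Take any $L_n\to\infty$ with $L_n=o(\log n)$, and choose $k\sim L_n\log n$ and $Z=L_n^{1/4}\sqrt{\log n}$. Then a.s. $q=p$ for all large $n$, and

$$|b_j-s_j|=O\bigl(\sqrt{L_n}\,n^{-1}\log n\bigr)\ \text{ a.s.},\qquad |b_j-s_j|=o_P(n^{-1}\log n).$$

Indeed, $k\rho_n\to0$, both ratios in (2.1) are $O(L_n^{-1/4})$, and $\sqrt k=o(\log n)$. The sequence $L_n$ may grow as slowly as we please.

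## 3. COUNTEREXAMPLES

### 3.1 False Jumps

Condition (2.1) guards against ordinary noise, curvature, and outliers. Each of the three can defeat the algorithm under (1.3).

**Theorem 3.1.** Let $f(t)=t^2+I_{[1/4,1]}(t)$ and $\hat\sigma=\sigma=1$. Let $k\to\infty$, $k/n\to0$, and $Z\to\infty$. Suppose that one of the following holds along an infinite set of sample sizes:

- (i) the errors are normal, $k\le n^{9/10}$, and $Z^2=o(\log n)$;
- (ii) $k\ge n^{9/10}$ and $Z=o(k^{5/2}/n^2)$;
- (iii) $P(|\varepsilon_1|>x)\ge cx^{-\gamma}$ for some $c>0$, some $\gamma>2$, and all large $x$, while $k\le n^{1/(\gamma+2)}$ and $Z=o(\sqrt k)$.

Then a.s., for all large $n$ in that set, either $q\ne1$ or $b_1\ge3/8$.

*Remark 3.1.* If $k\sim\log n$, then (c) forces $Z^2=o(\log n)$, and Case (i) gives Example 1.1. No other width rescues the QY statement. For any $k\to\infty$ with $k/n\to0$, the choice $Z=\log\log k$ satisfies (1.3). With normal errors, it also satisfies (i) or (ii) along an infinite set of sample sizes.

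### 3.2 The Rate Revisited

One might hope to recover the a.s. rate $o(n^{-1}\log n)$ by different tuning or by a different algorithm. This is impossible.

**Theorem 3.2.** Let $f=I_{[s,1]}$, and let the errors be standard normal. No sequence of estimators $\hat s_n=\hat s_n(Y_1,\ldots,Y_n)$ satisfies $|\hat s_n-s|=o(n^{-1}\log n)$ a.s. for every $s\in[1/4,3/4]$.

Hence the a.s. rate in Corollary 2.1 is the best possible up to the arbitrarily slow factor $\sqrt{L_n}$.

## 4. COMPARISON WITH EARLIER PROOFS

QY's proof starts from an a.s. expansion of the LS slope with a remainder of iterated-logarithm size (their Theorem A.1), whose proof they leave to Qiu (1996). That expansion is stated for one window but is applied to all windows simultaneously. There are about $n/k$ disjoint windows, and the largest of their independent noise terms is in general much larger than a typical one. This is the phenomenon studied by Erdős and Rényi (1970), and it produces Case (i) of Theorem 3.1. Their display (B.1) also omits the contribution of $g$, which produces Case (ii). Finally, the step from an error of $O(k/n)$ to one of $o(k/n)$ is asserted without an argument.

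Our proof uses no expansion of the slope and no limit theorem for weighted sums. An exact identity accounts for the jumps, and one inequality accounts for everything else. Randomness enters only through unweighted sums of consecutive errors. The same comparison of mirror-image points yields both rates in Theorem 2.1.

The theory of Kim et al. (2022) rests on a strong invariance principle and a Gumbel limit for the maximum of their statistic. It allows dependent errors and calibrates the false-alarm probability, which we do not attempt. For consistency of the QY algorithm, neither tool is needed.

We know of no other proof for this algorithm and of no earlier correction, although we have not been able to examine Qiu (1996) or the book by Qiu (2005).

## 5. CONCLUDING REMARKS

The QY algorithm is strongly consistent under (2.1), but not under (1.3) alone. Under the conditions of Corollary 2.1, the printed rate holds in probability. Theorem 3.2 rules it out as an a.s. rate.

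Theorem 3.1 shows that (b) must be strengthened, but it does not show that (2.1) is necessary in every regime. We have not sought (a) the best constant in the threshold, (b) sharp conditions for errors between AS1 and AS2, or (c) the analogous result for jumps in derivatives.

## APPENDIX A: PROPERTIES OF THE LS SLOPES

Define

$$H(x)=\begin{cases}x(k-x)/2,&0\le x\le k,\\0,&\text{otherwise,}\end{cases}\qquad a_j=\lceil ns_j\rceil-l-1.$$

For a set $I$ of consecutive indices, let $W(I)$ be the largest absolute value of a sum of at most $k$ consecutive errors with indices in $I$. Put $W_n=W(\{1,\ldots,n\})$.

**Lemma A.1.** We have $T_i=\sum_jc_jH(i-a_j)+R_i$, where, for $k\le i\le n-k+1$,

$$|R_i-R_{i\pm l}|\le k^2\rho_n+2k\,W(\{i-2l,\ldots,i+2l\}). \tag{A.1}$$

*Proof.* If $i=a_j+x$ with $0\le x\le k$, then exactly the last $x$ points of the window lie in $[s_j,1]$. Their weights add up to $l+(l-1)+\cdots+(l-x+1)=H(x)$. For other $x$, the step is constant on the window and contributes 0. Thus $R_i=\sum_r r\{g(t_{i+r})+\varepsilon_{i+r}\}$.

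Subtracting a line from $g$ changes every $R_i$ by the same constant. So $g$ contributes at most $2\rho_n\sum_r|r|\le k^2\rho_n$ to (A.1). For the errors,

$$\sum_{r=-l}^l r\varepsilon_{i+r}=\sum_{h=1}^l\Bigl(\sum_{r=h}^l\varepsilon_{i+r}-\sum_{r=h}^l\varepsilon_{i-r}\Bigr).$$

A difference of two such expressions involves $4l\le2k$ sums of consecutive errors, each with at most $k$ terms. ∎

The next bound is standard; compare Boysen et al. (2009, lemma A.1).

**Lemma A.2.** Under the conditions of Theorem 2.1, $W_n=O(\nu_n)$ a.s.

*Proof.* The law of the iterated logarithm (Hartman and Wintner 1941) gives $|\varepsilon_1+\cdots+\varepsilon_n|=O(\sqrt{n\log\log n})$ a.s. for iid variables with mean 0 and finite variance. Every sum in $W_n$ is a difference of two partial sums, so this settles AS1.

Under AS2, there is a $K$ such that $Ee^{\pm\lambda\varepsilon_1}\le e^{K\lambda^2}$ for all small $\lambda>0$. Take $\lambda=\sqrt{(\log n)/k}=\nu_n/k$, which tends to 0 by (2.1). By Markov's inequality, a sum of at most $k$ errors exceeds $(K+4)\nu_n$ in absolute value with probability at most

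$$2\exp\{Kk\lambda^2-(K+4)\lambda\nu_n\}=2n^{-4}.$$

There are at most $n^2$ such sums, and the Borel–Cantelli lemma applies. ∎

## APPENDIX B: PROOF OF THEOREM 2.1

Let $M=k^2\rho_n+2kW_n$. Almost surely, $U$ has exact order $Zk^{3/2}$. By Lemma A.2 and (2.1), $M=o(U)$ and $U=o(k^2)$. Hence a.s., for all large $n$, we have $l\ge4$ and

$$M\le U<|c_j|\,l^2/32\qquad\text{for every } j. \tag{B.1}$$

The $j$th jump contributes to $T_i$ only when $i$ lies in the block $B_j=\{a_j+1,\ldots,a_j+k-1\}$. For large $n$, these blocks lie in $[k,n-k+1]$ and are more than $k$ apart. Fix such an $n$ and an outcome satisfying (B.1).

*Step 1: Nothing is flagged outside the blocks.* Let $i$ lie in no block. The indices $i-l$ and $i+l$ cannot lie in the same block, which would then contain $i$. Nor can they lie in different blocks, because $2l<k$. So one of them lies in no block, and Lemma A.1 gives $D_i\le M\le U$.

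*Step 2: Each block yields one tie set.* Fix $j$, write $a=a_j$ and $c=|c_j|$, and let $w=\lfloor l/4\rfloor$. Put $M_j=k^2\rho_n+2kW(I_j)\le M$, where $I_j$ consists of the $6l$ indices within distance $2l$ of $B_j$. For $1\le x\le w$,

$$H(x-l)=0,\qquad H(x+l)-H(x)=l(l+1-2x)/2\ge lx\ge H(x).$$

The smaller of $|H(x)-H(x\pm l)|$ is therefore $H(x)$. Because $H$ is symmetric about $k/2$, Lemma A.1 gives

$$|D_i-cH(x)|\le M_j\qquad\text{for both } i=a+x \text{ and } i=a+k-x,\quad 1\le x\le w. \tag{B.2}$$

Also,

$$H(y)-H(x)=(y-x)(k-x-y)/2\ge(y-x)\,l/2,\qquad 0\le x\le y\le w. \tag{B.3}$$

In particular, $H(w)\ge wl/2\ge l^2/16$, so $cH(w)-M_j>U$ by (B.1). Thus $a+w$ and $a+k-w$ are both flagged. Flagged indices in one block are less than $k$ apart, and those in different blocks are more than $k$ apart. With Step 1, this gives $q=p$.

*Step 3: The two ends of the tie set are nearly symmetric.* Let $a+x$ and $a+k-y$ be the first and last flagged indices in $B_j$, so that $1\le x,y\le w$. Suppose that $x<y$. Then $a+x$ is flagged and $a+k-(y-1)$ is not, so (B.2) gives

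$$cH(y-1)-M_j\le U<cH(x)+M_j.$$

By (B.3), $y-x\le1+4M_j/(cl)$. The same argument bounds $x-y$ when $y<x$. Now $nb_j=a+k/2+(x-y)/2$, and $a+k/2=\lceil ns_j\rceil-1/2$ is within $1/2$ of $ns_j$. Therefore

$$n|b_j-s_j|\le1+\frac{2M_j}{cl}=O\{1+W(I_j)+k\rho_n\}.$$

Part 2 follows from $W(I_j)\le W_n=O(\nu_n)$ and (2.1). Part 3 follows from Kolmogorov's maximal inequality, which gives $P\{W(I_j)>2z\}\le6l\sigma^2/z^2$ and hence $W(I_j)=O_P(\sqrt k)$. ∎

## APPENDIX C: PROOFS OF THEOREMS 3.1 AND 3.2

### C.1 Proof of Theorem 3.1

If $q=1$ and a design point in $[3/4,1]$ is flagged, then $b_1\ge3/8$. It therefore suffices to show that a.s. such a point is flagged for all large $n$ in the given set.

Up to sign, the weights of $T_i-T_{i\pm l}$ are $1,\ldots,l$, each taken twice, together with $l$ taken $l+1$ times. Their squares add up to $l(l+1)(5l+1)/3=v^2$. For large $n$ and $3n/4\le i\le n-k+1$, the windows miss the jump. The term $t^2$ contributes $2in^{-2}\sum_r r^2$ to $T_i$, so

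$$D_i/v=\min\{|X+\mu|,\ |X'-\mu|\},\qquad \mu=\frac{2l\sum_r r^2}{n^2v}\asymp\frac{k^{5/2}}{n^2}.$$

Here $X$ and $X'$ are linear in $\varepsilon_{i-2l},\ldots,\varepsilon_{i+2l}$, with mean 0 and variance 1.

Choose at least $n/(9k)$ such indices, spaced $2k$ apart. They are flagged independently, with a common probability $\pi_n$. By the Borel–Cantelli lemma, it is enough that $(1-\pi_n)^{n/(9k)}$ be summable.

We shall twice use the following consequence of Chebyshev's inequality. If some terms are deleted from $X$ and $X'$, then with probability at least $1/2$ both remainders lie in $[-2,2]$.

*Case (i).* The errors $\varepsilon_{i-2l},\ldots,\varepsilon_{i-l-1}$ occur only in $X$, and $\varepsilon_{i+l+1},\ldots,\varepsilon_{i+2l}$ occur only in $X'$. Their contributions $G$ and $G'$ are normal, independent of each other and of the remainders, and have variance $(2l+1)/(10l+2)\ge1/5$. Because $\mu\ge0$,

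$$\pi_n\ge\tfrac12P(G>Z+2)\,P(G'<-Z-2)\ge\tfrac12\bigl\{1-\Phi\bigl(\sqrt5\,(Z+2)\bigr)\bigr\}^2=n^{-o(1)},$$

where $\Phi$ is the standard normal distribution function. Hence $n\pi_n/k\ge n^{1/10-o(1)}$, which gives summability.

*Case (ii).* Eventually $\mu>2Z$, so Chebyshev's inequality gives $1-\pi_n\le8/\mu^2=O(n^{-1/2})$. The exponent $n/(9k)$ is eventually at least 3, which gives summability.

*Case (iii).* The error $\varepsilon_i$ has weight $-l/v$ in $X$ and $l/v$ in $X'$. If both remainders lie in $[-2,2]$, then $i$ is flagged as soon as $|\varepsilon_i|>v(Z+2+\mu)/l$. This bound is $O(Z\sqrt k+k^3/n^2)=o(k)$. Hence eventually $\pi_n\ge ck^{-\gamma}/2$, and $n\pi_n/k\ge cn^{1/(\gamma+2)}/2$, which again gives summability. ∎

### C.2 Proof of Theorem 3.2

We use the second-moment bound for an average of likelihood ratios, a standard device in detection problems (e.g., Arias-Castro, Donoho, and Huo 2005).

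Suppose that such estimators exist. For large $N$, let

$$h=\lceil\tfrac12\log N\rceil,\qquad m=\lfloor N/(4h)\rfloor,\qquad \mathcal N=\{N+4hr:0\le r<m\}.$$

Let $A_N(s)$ be the event that, when the jump is at $s$, we have $|\hat s_n-s|\ge h/(2n)$ for some $n\in\mathcal N$. Put $\phi_N(s)=P\{A_N(s)\}$. Because $h\ge\frac14\log n$ on $\mathcal N$, the assumed rate implies that $\phi_N(s)\to0$ for every $s\in[1/4,3/4]$.

Fix $s\in[1/4,1/2]$. The sets $F_n=\{i:ns\le i<ns+h\}$, $n\in\mathcal N$, are disjoint and have $h$ elements each. The variables

$$\Lambda_n=\exp\Bigl(-\sum_{i\in F_n}\varepsilon_i-h/2\Bigr)$$

are therefore independent, with mean 1 and second moment $e^h$. Their average $\bar\Lambda$ satisfies

$$E|\bar\Lambda-1|\le\eta_N:=(e^h/m)^{1/2}\to0.$$

Weighting by $\Lambda_n$ shifts the errors in $F_n$ to mean $-1$. Under this weighting, the sample of size $n$ has the law of a sample with its jump at $s+h/n$. An estimate less than $h/(2n)$ from $s+h/n$ is more than $h/(2n)$ from $s$, so

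$$E\{\Lambda_nI_{A_N(s)}\}\ge1-\phi_N(s+h/n).$$

Averaging over $n\in\mathcal N$ gives

$$\phi_N(s)+\frac1m\sum_{n\in\mathcal N}\phi_N(s+h/n)\ge1-\eta_N.$$

Integrating over $s\in[1/4,1/2]$, we obtain

$$2\int_{1/4}^{3/4}\phi_N(s)\,ds\ge\frac{1-\eta_N}{4}.$$

The left side tends to 0 by dominated convergence, which is a contradiction. ∎
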